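\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\calclayout

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Photoacoustic recovery from three detectors]{Photoacoustic recovery of a fixed wavelet-sparse source from three detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
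\subjclass{35R30, 42C40, 94A12}

\begin{document}

\begin{abstract}
In photoacoustic tomography, a fixed initial pressure with $s$ nonzero wavelet coefficients at scales up to $j_0$ is known to be stably recoverable from about $sj_0\log^3s$ random detectors. We determine how far this number can be lowered if the stability constant, and the ratio of the finest wavelength to the detector size, may depend on $s$ and on the failure probability $\gamma$, but not on $j_0$. For $C^2$ Daubechies wavelets, constant sound speed, a positively curved acquisition surface in $\R^3$ and a sufficiently long recording time, three detectors suffice for every $s$, while two fail already for $s=1$. The constant for three detectors is not explicit. With four detectors it is polynomial in $s/\gamma$, provided the coarsest level of the basis is at least a constant multiple of $\log(s/\gamma)$. The decoders are nonconvex. We also show that at least polynomial growth in $s$ is unavoidable, and that no bounded number of detectors works in this sense for all $s$-sparse signals simultaneously.
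\end{abstract}

\maketitle

\section{Introduction}

In photoacoustic tomography (PAT), a short light pulse creates a pressure distribution inside a body, and one reconstructs this distribution from the sound that reaches a surrounding surface. Fine images normally require many detector positions. This has motivated acquisition schemes that use fewer positions and rely on the sparsity of the image \cite{arridge,haltmeier}.

Each detector returns an entire function of time. Counting measurements therefore does not show that the number of detectors must grow with the sparsity. This paper studies whether it has to grow at all.

\subsection{The model and the stability question}
The pressure solves
\begin{equation}\label{eq:wave}
 u_{tt}=\Delta u\quad\text{in }\R^3\times(0,\infty),\qquad u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=0.
\end{equation}
A detector records the average of $u(\cdot,t)$ over a small part of a surface $\Sigma$ for $0<t<T$, with an error of size at most $\beta$ in $L^2(0,T)$.

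Suppose that $u_0$ is a combination of $s$ wavelets of scale at most $j_0$, and that the detectors have diameter at most a small multiple of $2^{-j_0}$. Under a stability assumption on the complete data, Felisi \cite[Theorem~2.4]{felisi} proved that
\begin{equation}\label{eq:felisi}
 m\gtrsim s\max\{j_0\log^3s,\ \log(1/\gamma)\}
\end{equation}
random detectors allow $\ell^1$-minimization to recover $u_0$ with error $O(\beta)$, with probability $1-\gamma$. The guarantee is \emph{nonuniform}: the signal is fixed before the detectors are drawn.

The constant in this estimate does not deteriorate as $j_0\to\infty$. This is what separates it from a uniqueness statement, since an injective linear map on a fixed finite-dimensional space always has a Lipschitz inverse. We ask for the least number of detectors that retains this property when the constants may depend on $s$ and $\gamma$.

\subsection{Main contribution}
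The following is a simplified form of Theorems~\ref{thm:three}, \ref{thm:four} and~\ref{thm:lower} and of Corollary~\ref{cor:recovery}. We denote by $j_*$ the coarsest level of the wavelet basis; the basis in \cite{felisi} has $j_*=0$.

\begin{theorem*}
Consider $C^2$ Daubechies wavelets and a closed surface $\Sigma$ of positive Gaussian curvature enclosing their supports. Let $T$ exceed all travel times from these supports to $\Sigma$. Fix $j_*\ge0$, $s\ge1$ and $0<\gamma\le1/3$, and draw the detector positions independently according to area.
\begin{enumerate}
\item There is a constant $L$, independent of $j_0$, such that three detectors of radius at most $2^{-j_0}/L$ recover any fixed $s$-sparse signal of scale at most $j_0$ with error at most $L\beta$, with probability at least $1-\gamma$.
\item With two detectors no such constant exists, even for $s=1$.
\item With four detectors one may take $L=(s/\gamma)^A$ if $j_*\ge A\log_2(s/\gamma)$. The exponent $A$ depends only on the wavelet and the geometry.
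\end{enumerate}
\end{theorem*}

No separation is assumed between the active wavelets. They may overlap, form dense blocks, and range over arbitrarily many scales.

Two further lower bounds show what is lost in passing from \eqref{eq:felisi} to a bounded number of detectors. If the wavelet has $N$ vanishing moments, the constant for $m$ random detectors is at least $cs^{N-1/2}m^{-N}$ at high resolution. Moreover, a resolution-independent estimate for all $s$-sparse signals simultaneously requires more than $2\log_2s$ detectors. Thus the passage to uniform recovery, which \cite{felisi} expects to be possible under \eqref{eq:felisi}, is impossible in our regime.

\begin{remark}
These results concern the information contained in the data. They do not replace the theorem of \cite{felisi}, which has a convex decoder and constants independent of $s$. Our decoders search over supports, and the polynomial bound uses temporal frequencies that exceed $2^{j_0}$ by a power of $s/\gamma$. We do not know whether a polynomial bound holds for three detectors, or for $j_*=0$.
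\end{remark}

\subsection{Comparison with the literature}
The closest result is \eqref{eq:felisi}, which comes from the framework of \cite{afst}. In that framework a vector-valued measurement counts as one sample, so the resulting bounds are at least linear in $s$. Some prior is necessary: no finite set of point detectors determines every compactly supported source (see \cite{aq} on non-injectivity sets).

Alberti, Poletti, Sanna and Santacesaria \cite{apss} prove exact identifiability of sparse parameters in analytic inverse problems, with a number of random measurements governed by $s$. Alberti, Sanna and Santacesaria \cite{ass} show that a single random experiment can identify a finite-dimensional class, with Lipschitz stability on compact subsets of manifolds. Their constant depends on the class and is not estimated. In the present problem one generic point detector is already injective at every finite resolution (Remark~\ref{rem:one}). The threshold three appears when the constant must be uniform over resolutions.

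There is a discrete analogue in the recovery of finite subsets of $\R^d$ from projections onto lines. A fixed set is identified by $d+1$ generic projections, see \cite{bhs}, while a classical cube construction gives a logarithmic lower bound for identifying all sets \cite{mps,dym}. Our obstruction to uniform recovery adapts that construction. Wavelets differ from points because their pulses overlap and can cancel, and because their positions lie on lattices. The lattice constraint is what makes three detectors sufficient.

\subsection{Main elements in the analysis}
A small wavelet produces a short pulse whose arrival time is its distance from the detector. The proofs combine three facts.
\begin{itemize}
\item \emph{Trilateration.} Arrival times taken from different sources at three detectors may define a false source position. Such a position is unlikely to be very close to a lattice point, or to be confirmed by a fourth detector.
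\item \emph{Last arrivals.} By Titchmarsh's convolution theorem, the pulse of a finite wavelet combination ends at the arrival time of a dyadic point. Cancellation between two groups of wavelets therefore forces one of these unlikely coincidences.
\item \emph{Roughness.} A Daubechies scaling function is the convolution of a B-spline with a distribution whose Fourier transform has no zeros in a strip. This permits a deconvolution, local in time and of polynomial cost, that extracts mixed finite differences of the source. We show that these differences cannot be small on nearly all of a neighbourhood of the largest term of a sparse signal. Here we use the local linear independence of scaling functions, due to Meyer \cite{meyer} and Lemari\'e and Malgouyres \cite{lm}.
\end{itemize}

\subsection{Structure of the paper}
Section~\ref{sec:setting} contains the setting and the statements, and Section~\ref{sec:proofs} the proofs. A one-dimensional estimate for scaling functions is proved in Appendix~\ref{app}.

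\section{Setting and main results}\label{sec:setting}

\subsection{The wavelet dictionary}
We write $e(\xi)=\exp(-2\pi i\xi)$ and $\widehat f(\xi)=\int f(x)e(x\cdot\xi)\dd x$. Let $\psi$ and $\phi$ be the Daubechies scaling function and wavelet with $N$ vanishing moments, with $N$ so large that both are $C^2$. Put $M=2N-1$. Besides orthonormality, we use the following standard facts \cite{daubechies}.
\begin{itemize}
\item[(W1)] Both functions are linear combinations of $\psi(2\cdot-k)$, $0\le k\le M$. Their supports lie in $[0,M]$ and contain $0$ and $M$.
\item[(W2)] There is a trigonometric polynomial $Q$, with $Q(0)=1$ and $|Q|\ge1$ on $\R$, such that
\begin{equation}\label{eq:factor}
 (2\pi i\xi)^N\widehat\psi(\xi)=(1-e(\xi))^N\,\widehat q(\xi),\qquad \widehat q(\xi)=\prod_{l\ge1}Q(2^{-l}\xi),
\end{equation}
where $q$ is a compactly supported distribution.
\item[(W3)] The map $d\mapsto\sum_kd_k\psi(\cdot-k)$ is a bijection from polynomial sequences of degree less than $N$ onto polynomials of degree less than $N$.
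\end{itemize}
Let $V_l$ be the space of all, possibly infinite, sums $\sum_kd_k\psi(2^l\cdot-k)$.

Set $\phi^0=\psi$, $\phi^1=\phi$, and $\Phi^\varepsilon=\phi^{\varepsilon_1}\otimes\phi^{\varepsilon_2}\otimes\phi^{\varepsilon_3}$ for $\varepsilon\in\{0,1\}^3$. We abbreviate $\Psi=\Phi^{0}$. For $\lambda=(j,n,\varepsilon)$ with $n\in\Z^3$, define
\[
 j_\lambda=j,\qquad \delta_\lambda=2^{-j},\qquad x_\lambda=2^{-j}n,\qquad
 \phi_\lambda(x)=2^{3j/2}\Phi^\varepsilon(2^jx-n).
\]
Fix $j_*\ge0$. The functions $\phi_\lambda$ with $j\ge j_*$, where $\varepsilon=0$ is allowed only for $j=j_*$, form an orthonormal basis of $L^2(\R^3)$. Let $\Gamma$ index those whose support meets the unit ball $B_1$, and let $\cM_{\le j_0}$ be the span of the $\phi_\lambda$ with $\lambda\in\Gamma$ and $j_\lambda\le j_0$.

A signal is \emph{carried by} $S\subset\Gamma$ if it lies in the span of $(\phi_\lambda)_{\lambda\in S}$. It is \emph{$s$-sparse} if it is carried by a set with at most $s$ elements. We write $\sigma_s(u)_1$ for the $\ell^1$-norm of the coefficients of $u$ after the $s$ largest have been removed.

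\subsection{Geometry and sampling}
Let $K$ be a compact set containing $B_1$ and the supports of all $\phi_\lambda$, $\lambda\in\Gamma$, for every $j_*$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The surface $\Sigma$ bounds a smooth bounded domain containing $K$, and $T>\max\{|x-y|:x\in K,\ y\in\Sigma\}$. The sampling distribution $\nu$ is a probability measure on $\Sigma$ such that
\begin{equation}\label{eq:slab}
 \nu\{y:|\theta\cdot y-t|\le w\}\le C_\nu w\qquad(|\theta|=1,\ t\in\R,\ w>0).
\end{equation}
\end{assumption}

Normalized area on a closed surface of positive Gaussian curvature satisfies \eqref{eq:slab}. Indeed, a plane section at distance $h$ from the nearest parallel tangent plane has length $O(\sqrt h)$, and the tangential gradient of $\theta\cdot y$ on it has size at least $c\sqrt h$. The coarea formula gives the claim. It follows that normalized area on any nonempty open patch of such a surface is also allowed, so no visibility condition is involved.

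Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ depend only on the wavelet, $K$, $\Sigma$ and $C_\nu$.

\subsection{Detectors and measurements}
Let $U_yf(t)=u(y,t)$, where $u$ solves \eqref{eq:wave} with $u_0=f$. A \emph{detector of radius $h$ at $y_k\in\Sigma$} is a probability measure $\rho_k$ on the closed ball of radius $h$ about $y_k$. The data are
\[
 Y_k=F_ku_0+\zeta_k,\qquad F_kf=\int U_yf\dd\rho_k(y),\qquad \|\zeta_k\|\le\beta,\qquad k=1,\dots,m.
\]
Norms without subscripts are those of $L^2(0,T)$ or $L^2(\R^3)$. The noise may depend on the detectors.

This includes the scheme of \cite{felisi}. Given a partition of $\Sigma$ into cells of diameter at most $h$, draw $y_k$ according to area and let $\rho_k$ be normalized area on the cell containing it.

\subsection{Main results}
We first state the results as stability estimates on a class of supports. The class depends on the detector positions and contains any prescribed support with high probability.

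\begin{theorem}\label{thm:three}
Let $s\ge1$, $0<\gamma\le1/2$ and $m=3$, and let $\mathbf y=(y_1,\dots,y_m)$ consist of independent samples from $\nu$. There are a constant $L\ge1$, which may depend on $s,\gamma,j_*$ and $\nu$, and families $\cG(\mathbf y)$ of subsets of $\Gamma$ with at most $s$ elements, such that the following hold.
\begin{enumerate}
\item[(i)] Every fixed $S\subset\Gamma$ with $|S|\le s$ belongs to $\cG(\mathbf y)$ with probability at least $1-\gamma$.
\item[(ii)] For every $j_0$ and all detectors of radius $2^{-j_0}/L$ at $y_1,\dots,y_m$,
\[
 \|u-v\|\le L\max_k\|F_k(u-v)\|
\]
whenever $u,v\in\cM_{\le j_0}$ are each carried by a member of $\cG(\mathbf y)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:four}
There is a constant $A$ with the following property. If $s\ge1$, $0<\gamma\le1/2$ and $j_*\ge A\log_2(s/\gamma)$, then the conclusions of Theorem~\ref{thm:three} hold with $m=4$ and $L=(s/\gamma)^A$.
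\end{theorem}

\begin{corollary}\label{cor:recovery}
In the setting of either theorem, fix $u_0\in\cM_{\le j_0}$. Let $\widehat u$ minimize $\max_k\|F_kv-Y_k\|$ among the $v\in\cM_{\le j_0}$ carried by a member of $\cG(\mathbf y)$, with $\widehat u=0$ if this family is empty. With probability at least $1-\gamma$, for all $\beta$ and all admissible noise,
\[
 \|u_0-\widehat u\|\le CL\bigl(\beta+\sigma_s(u_0)_1\bigr).
\]
\end{corollary}

\subsection{Lower bounds}
A \emph{decoder} is any function of the detectors, the data and $\beta$. We say that a random choice of detectors \emph{achieves the constant $L$} for $(s,j_0)$ if some decoder has the following property. For every $s$-sparse $u_0\in\cM_{\le j_0}$ and every $\beta>0$, with probability at least $2/3$, its error is at most $L\beta$ for all admissible noise.

\begin{theorem}\label{thm:lower}
Consider detectors of radius $2^{-j_0}$, and let $j_0\ge j_*$ be sufficiently large in terms of $s$ and $m$.
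\begin{enumerate}
\item[(a)] If two detectors, with any joint distribution, achieve the constant $L$ for $s=1$, then $L\ge c\,2^{j_0/12}$.
\item[(b)] If $s\ge N$ and $m$ detectors at positions drawn from $\nu$ achieve the constant $L$, then $L\ge c\,s^{N-1/2}m^{-N}$.
\item[(c)] If $m\le2\lfloor\log_2s\rfloor+2$, then for any $m$ detectors there are distinct $s$-sparse $u,v\in\cM_{\le j_0}$ such that
\[
 \|u-v\|\ge c_m2^{j_0/5}\max_k\|F_k(u-v)\|,
\]
where $c_m>0$ may also depend on $m$.
\end{enumerate}
\end{theorem}

By (a), the number three in Theorem~\ref{thm:three} is optimal. By (b), the exponent in Theorem~\ref{thm:four} is at least $N-1/2$. By (c), the restriction to $\cG(\mathbf y)$ cannot be removed from either theorem when $s\ge2$.

\section{Proofs}\label{sec:proofs}

We write $t_y(x)=|x-y|$, $t_k=t_{y_k}$ and $U_k=U_{y_k}$. For a unit vector $\omega$, let $\cR_\omega g(\tau)$ be the integral of $g$ over the plane $\omega\cdot z=\tau$. The Fourier transform of $\cR_\omega g$ is $\xi\mapsto\widehat g(\xi\omega)$.

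\subsection{The pulse of a wavelet}\label{sec:pulse}
For $f\in C^2_c(\R^3)$, Kirchhoff's formula \cite[Section~2.4]{evans} reads
\begin{equation}\label{eq:kirchhoff}
 U_yf(t)=\partial_t\Bigl(\frac1{4\pi t}\int_{\partial B_t(y)}f\Bigr)=\frac1{4\pi t^2}\int_{\partial B_t(y)}(f+t\,\partial_{\mathbf n}f),
\end{equation}
where $\mathbf n$ is the outer normal. For sources in $K$ and $y\in\Sigma$, the trace is supported in $(0,T)$, and we extend it by zero.

A sphere meets a ball of radius $a$ in area $O(a^2)$. As in \cite[Proposition~3.4]{felisi}, this gives
\begin{equation}\label{eq:pulse}
 |U_y\phi_\lambda(t)|\lesssim\delta_\lambda^{-1/2}\,\mathbf 1_{\{|t-t_y(x_\lambda)|\le2M\delta_\lambda\}},\qquad \|U_y\phi_\lambda\|\lesssim1.
\end{equation}
The same argument, applied to $\phi_\lambda(\cdot+w)-\phi_\lambda$, gives
\begin{equation}\label{eq:shift}
 \|U_{y+w}\phi_\lambda-U_y\phi_\lambda\|\lesssim|w|/\delta_\lambda\qquad(|w|\le c\delta_\lambda).
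\end{equation}

It therefore suffices to prove Theorems~\ref{thm:three} and~\ref{thm:four} for point detectors. Indeed, suppose that $\|f\|\le L_1\max_k\|U_kf\|$ for a $2s$-sparse $f\in\cM_{\le j_0}$, with $L_1\ge1$. Take $L\ge C\sqrt s\,L_1$ with $C$ large. For detectors of radius $2^{-j_0}/L$, \eqref{eq:shift} gives $\|(F_k-U_k)f\|\le\|f\|/(2L_1)$, and hence $\|f\|\le2L_1\max_k\|F_kf\|$. For such detectors we also have $\|F_k\phi_\lambda\|\lesssim1$ whenever $j_\lambda\le j_0$.

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Let $u_s$ consist of the $s$ largest terms of $u_0$, and suppose that their index set is in $\cG(\mathbf y)$. The residual of $u_s$, and hence that of $\widehat u$, is at most $\beta+C\sigma_s(u_0)_1$. Apply (ii) to $u_s$ and $\widehat u$, and use $\|u_0-u_s\|\le\sigma_s(u_0)_1$.
\end{proof}

The next lemma describes the pulse of a small source.

\begin{lemma}\label{lem:far}
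Let $g\in C^2$ be supported in $B_R$, where $R\ge1$, and let $0<\delta\le c/R$. For $x\in K$ and $y\in\Sigma$, put $r=|x-y|$, $\omega=(x-y)/r$ and $f=\delta^{-3/2}g((\cdot-x)/\delta)$. Then
\[
 \bigl|4\pi r\,\delta^{1/2}U_yf(r+\delta\tau)-(\cR_\omega g)'(\tau)\bigr|\lesssim\delta R^4\|g\|_{C^2},
\]
and both terms vanish for $|\tau|>R$.
\end{lemma}

\begin{proof}
With $t=r+\delta\tau$, formula \eqref{eq:kirchhoff} becomes
\[
 4\pi t\,\delta^{1/2}U_yf(t)=\int_{|r\omega+\delta z|=t}\Bigl(\partial_{\mathbf n}g+\frac\delta tg\Bigr).
\]
This sphere misses $B_R$ if $|\tau|>R$. Otherwise its relevant part is a graph over the disc of radius $R$ in $\omega^\perp$, with height $\tau+O(\delta R^2)$, normal $\omega+O(\delta R)$ and area element $1+O(\delta R)$. The integral thus differs from $\cR_\omega(\omega\cdot\nabla g)(\tau)=(\cR_\omega g)'(\tau)$ by $O(\delta R^4\|g\|_{C^2})$. Finally, $r/t=1+O(\delta R)$.
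\end{proof}

\subsection{Random arrival times}
The function $y\mapsto t_y(x)^2-t_y(x')^2$ is affine with gradient $2(x'-x)$. For $x\ne x'$ in a bounded set, \eqref{eq:slab} therefore implies
\begin{equation}\label{eq:collision}
 \nu\{y:|t_y(x)-t_y(x')|\le w\}\lesssim\frac{w}{|x-x'|},
\end{equation}
with a constant depending on that set.

Call $S\subset\Gamma$ \emph{$\eta$-regular at $y$} if
\begin{align}
 |n\cdot(x_\lambda-y)|&\ge\eta|n|^{-3}&&(\lambda\in S,\ n\in\Z^3\setminus\{0\}),\label{eq:dioph}\\
 |t_y(x_\lambda)-t_y(x_{\lambda'})|&\ge\eta|x_\lambda-x_{\lambda'}|&&(\lambda,\lambda'\in S).\label{eq:bilip}
\end{align}
By \eqref{eq:slab}, \eqref{eq:collision} and the convergence of $\sum_{n\ne0}|n|^{-4}$,
\begin{equation}\label{eq:regular}
 \nu\{y:S\text{ is not $\eta$-regular at }y\}\lesssim|S|^2\eta.
\end{equation}

We shall take union bounds over possible false source positions. Summing over the whole lattice would lose a logarithm of the resolution. The following lemma avoids this loss.

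\begin{lemma}\label{lem:tri}
Let $a_1,a_2,a_3\in K$, $0<w\le1$, $R\ge1$ and $0<\epsilon<1$. Let $X$ be the set of points of $w\Z^3$ within distance $1$ of $K$. There is a deterministic set $X_0\subset X$ such that
\begin{equation}\label{eq:trisum}
 \sum_{x\in X_0}\prod_{k=1}^3\Bigl(1+\frac{|x-a_k|}{w}\Bigr)^{-1}\lesssim\frac R\epsilon
\end{equation}
and such that, with probability at least $1-C\sqrt\epsilon$, every $x\in X$ satisfying $|t_k(x)-t_k(a_k)|\le Rw$ for $k=1,2,3$ lies in $X_0$.
\end{lemma}

\begin{proof}
The inequality $|(a_1-y_1)\times(a_1-y_2)|<\sqrt\epsilon$ forces $y_2$ to lie within $C\sqrt\epsilon$ of a line determined by $y_1$. If it fails, the inequality $|\det(a_1-y_k)_{k\le3}|<\epsilon$ confines $y_3$ to a slab of width $2\sqrt\epsilon$. Hence, with probability at least $1-C\sqrt\epsilon$, the matrix with rows $a_1-y_k$ has least singular value at least $c\epsilon$.

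Let $d$ be the diameter of $\{a_1,a_2,a_3\}$. For $x$ as in the statement,
\[
 \bigl|2(x-a_1)\cdot(a_1-y_k)+|x-a_1|^2\bigr|=|t_k(x)^2-t_k(a_1)^2|\lesssim Rw+d.
\]
On the above event, $\epsilon|x-a_1|\lesssim Rw+d+|x-a_1|^2$. Consequently
\[
 |x-a_1|\le C(Rw+d)/\epsilon\qquad\text{or}\qquad|x-a_1|\ge c\epsilon.
\]
Define $X_0$ by this alternative.

The smallest factor in \eqref{eq:trisum} is $O((1+d/w)^{-1})$ for every $x$, and it is $O(w/\epsilon)$ in the second region. The product of the other two factors is at most $\sum_k(1+|x-a_k|/w)^{-2}$. The sum of this expression over the lattice points of any ball of radius $\ell w$, $\ell\ge1$, is $O(\ell)$. Taking $\ell=C(R+d/w)/\epsilon$ in the first region and $\ell=C/w$ in the second proves \eqref{eq:trisum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
Let $\Dy$ be the set of dyadic rationals. We use Titchmarsh's theorem in the following form \cite[Theorem~4.3.3]{hormander}: the convolution of nonzero compactly supported measures on $\R$ is nonzero, and the maximum of its support is the sum of the maxima of their supports.

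\begin{lemma}\label{lem:last}
Let $\vartheta(z)=\omega\cdot z$ or $\vartheta(z)=|z-y|^2$, and suppose that $\vartheta$ is injective on $\Dy^3$. Let $g\ne0$ be a finite combination of the functions $\Psi(2^l\cdot-n)$, $n\in\Z^3$. Then the image of the measure $g\dd z$ under $\vartheta$ is nonzero, and the maximum of its support belongs to $\vartheta(\Dy^3)$.
\end{lemma}

\begin{proof}
Write $\vartheta(z)=\sum_i\vartheta_i(z_i)$. Each $\vartheta_i$ is convex and injective on $\Dy$. On $2^{-l}(n_i+[0,M])$ it therefore attains its maximum at exactly one endpoint $v_i$, and it takes values close to that maximum only once. By (W1), the image of $\psi(2^lz_i-n_i)\dd z_i$ under $\vartheta_i$ has support with maximum $\vartheta_i(v_i)$.

The image of $\Psi(2^lz-n)\dd z$ is the convolution of these three measures, so its support has maximum $\vartheta(v)$. Different $n$ give different vertices $v$, because a convex function cannot take a larger value at a point than at two points on opposite sides of it. The terms of $g$ thus have distinct maxima, and the largest survives in the sum.
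\end{proof}

\begin{remark}\label{rem:one}
Planes are $\nu$-null, so $|\cdot-y|^2$ is injective on $\Dy^3$ for almost every $y$. If $U_yg=0$ for some $g\in\cM_{\le j_0}$, then all spherical means of $g$ about $y$ vanish, by \eqref{eq:kirchhoff}. Lemma~\ref{lem:last} shows that, for almost every $y$, the map $U_y$ is injective on every $\cM_{\le j_0}$.
\end{remark}

\emph{Step 1: admissible supports.} Let $R\ge1$ be an integer. An \emph{$(R,\eta)$-coincidence} for $S$ consists of $\lambda\in\Gamma$, $\lambda_1,\lambda_2,\lambda_3\in S$, and vectors $b_k,b_k'\in2^{-R}\Z^3$ of length at most $R$, such that for $k=1,2,3$,
\begin{gather*}
 |j_\lambda-j_{\lambda_k}|\le R,\qquad |x_\lambda-x_{\lambda_k}|\ge4R\delta_\lambda,\\
 |t_k(x_\lambda+\delta_\lambda b_k)-t_k(x_{\lambda_k}+\delta_\lambda b_k')|\le\eta\delta_\lambda.
\end{gather*}
We claim that, for $|S|\le s$ and $0<\eta<1$, a coincidence exists with probability at most $C(s,R)\eta$.

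Fix the $\lambda_k$, the $b_k,b_k'$ and $w=\delta_\lambda$. The number of choices is bounded in terms of $s$ and $R$. Put $a_k=x_{\lambda_k}$. A coincidence at $x=x_\lambda$ implies $|t_k(x)-t_k(a_k)|\le3Rw$. By \eqref{eq:collision} and independence, its probability for a given $x$ is at most
\[
 C(R)\,\eta^3\prod_{k=1}^3(1+|x-a_k|/w)^{-1}.
\]
Lemma~\ref{lem:tri} with $\epsilon=\eta^2$ proves the claim.

By the claim and \eqref{eq:regular}, there are positive numbers $\eta_0,\eta_1,\dots$, independent of $S$, such that the following holds with probability at least $1-\gamma/2$: the set $S$ is $\eta_0$-regular at $y_1,y_2,y_3$ and has no $(R,\eta_R)$-coincidence for any $R\ge1$. Call a set with at most $s$ elements \emph{admissible} if it has these properties.

Let $L_0(\mathbf y)\in[0,\infty]$ be the least constant such that $\|f\|\le L_0\max_k\|U_kf\|$ whenever $f$ is carried by a union of two admissible sets. It is measurable, since there are countably many pairs of sets. We shall show that it is finite for every $\mathbf y$ with $y_1$ as in Remark~\ref{rem:one}. We then choose $L_1\ge1$ such that $L_0>L_1$ has probability at most $\gamma/2$. Taking $\cG(\mathbf y)$ to be the family of admissible sets when $L_0(\mathbf y)\le L_1$, and the empty family otherwise, proves the theorem.

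\emph{Step 2: a limiting signal.} Suppose that $L_0(\mathbf y)=\infty$. There are then unit vectors $f^p$, carried by $S^p\cup\widetilde S^p$ with both sets admissible, such that $U_kf^p\to0$ for $k=1,2,3$. We pass to subsequences freely. Write
\[
 f^p=\sum_ic_i^p\phi_{\lambda_i^p}
\]
with a fixed number of distinct terms, of scales $j_i^p$, positions $x_i^p$ and fixed types $\varepsilon_i$. We may assume that $c_i^p\to c_i$, that the positions converge, that $c_1\ne0$, and that $\lambda_1^p\in S^p$. Each sequence $j_i^p$ may be taken to be constant or to tend to infinity, and in the first case $\lambda_i^p$ may be taken constant.

By \eqref{eq:pulse}, the pulses with $j_i^p\to\infty$ tend weakly to zero. If $j_1^p$ were constant, the remaining terms would converge to a nonzero finite wavelet combination annihilated by $U_1$. This contradicts Remark~\ref{rem:one}. Hence $\delta_p:=2^{-j_1^p}\to0$.

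We may also assume that each of the sequences
\[
 j_i^p-j_1^p,\qquad \frac{x_i^p-x_{i'}^p}{\delta_p},\qquad\frac{t_k(x_i^p)-t_k(x_1^p)}{\delta_p}
\]
either converges or tends to infinity in modulus. Fix $k$. Call $i$ \emph{active} if the first and third sequences have finite limits $l_i$ and $\tau_i$. For active $i,i'$, the second sequence lies in a fixed dyadic lattice, so it is eventually constant if it converges.

Consider the rescaled pulses
\[
 \tau\mapsto\delta_p^{1/2}U_k\phi_{\lambda_i^p}\bigl(t_k(x_1^p)+\delta_p\tau\bigr),
\]
which are bounded in $L^2(\R)$. For inactive $i$ they tend weakly to zero: by \eqref{eq:pulse}, their supremum tends to zero, or their supports shrink, or their supports leave every bounded set. For active $i$, Lemma~\ref{lem:far} shows that they converge to
\[
 (4\pi r)^{-1}(\cR_{\omega_i}g_i)'(\tau-\tau_i),\qquad g_i=2^{3l_i/2}\Phi^{\varepsilon_i}(2^{l_i}\cdot).
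\]
Here $r=\lim t_k(x_1^p)$, and $\omega_i$ is the limiting direction of $x_i^p-y_k$. Passing to the limit and integrating in $\tau$, we obtain
\begin{equation}\label{eq:limit}
 \sum_{i\text{ active}}c_i\,\cR_{\omega_i}g_i(\tau-\tau_i)=0.
\end{equation}
Condition \eqref{eq:dioph} passes to the limit, so every map $z\mapsto\omega_i\cdot z$ is injective on $\Dy^3$.

\emph{Step 3: a coincidence.} Call an active index \emph{near} if $(x_i^p-x_1^p)/\delta_p$ has a finite limit $z_i$, and \emph{far} otherwise. For near indices, $\omega_i=\omega_1$ and $\tau_i=\omega_1\cdot z_i$. Their contribution to \eqref{eq:limit} is $\cR_{\omega_1}g$, where $g=\sum_{i\text{ near}}c_ig_i(\cdot-z_i)$. The terms of this sum are orthogonal, so $g\ne0$. By (W1) and Lemma~\ref{lem:last}, $\cR_{\omega_1}g$ is nonzero and its support has maximum $\omega_1\cdot b_k$ for some $b_k\in\Dy^3$.

There is therefore a far index $i(k)$. By \eqref{eq:bilip} for $S^p$, all far indices belong to $\widetilde S^p$ for large $p$. By \eqref{eq:bilip} for $\widetilde S^p$, their positions are within $O(\delta_p)$ of one another. Their contribution to \eqref{eq:limit} thus has the form $\cR_{\omega_{i(k)}}\widetilde g(\tau-\tau_{i(k)})$, where $\widetilde g\ne0$ again satisfies the hypotheses of Lemma~\ref{lem:last}. Comparing the maxima of the two supports gives $b_k'\in\Dy^3$ with
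\[
 \omega_1\cdot b_k=\tau_{i(k)}+\omega_{i(k)}\cdot b_k'.
\]
By Taylor's formula, this says that
\[
 t_k(x_1^p+\delta_pb_k)-t_k(x_{i(k)}^p+\delta_pb_k')=o(\delta_p).
\]

The argument applies to each $k=1,2,3$. For a sufficiently large fixed $R$ and all large $p$, the indices $\lambda_1^p$ and $\lambda_{i(k)}^p$ form an $(R,\eta_R)$-coincidence for $\widetilde S^p$. This contradicts admissibility. \qed

\subsection{Proof of Theorem~\ref{thm:four}}
The compactness argument is replaced by the following estimate for one detector.

\begin{proposition}\label{prop:local}
There are constants $C_1,A'$ with the following property. Let $P=2^J\ge(2s)^{C_1}$, with $J$ an integer, and let $y\in\Sigma$. Let $f=\sum_{\lambda\in S}c_\lambda\phi_\lambda$, where $|S|\le2s$ and $|c_\lambda|\le|c_a|=1$ for some $a\in S$. Suppose that $j_a\ge A'J$ and that
\begin{gather}
 |n\cdot(x_a-y)|\ge P^{-1}|n|^{-3}\qquad(n\in\Z^3\setminus\{0\}),\label{eq:H1}\\
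 |t_y(x_\lambda)-t_y(x_a)|\le P^2\delta_\lambda\ \Longrightarrow\ |x_\lambda-x_a|\le P^3\delta_\lambda\qquad(\lambda\in S).\label{eq:H2}
\end{gather}
Then $\|U_yf\|\ge P^{-A'}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $P$ be the least power of two with $P\ge(s/\gamma)^{C_2}$, where $C_2\ge C_1$ is a large constant. Let $\cG(\mathbf y)$ consist of the sets $S$ with at most $s$ elements that are $P^{-1}$-regular at $y_1,\dots,y_4$ and have the following property: for every $x\in K$ there is $k\le4$ such that
\begin{equation}\label{eq:nofalse}
 |t_k(x_\lambda)-t_k(x)|\le P^2\delta_\lambda\ \Longrightarrow\ |x_\lambda-x|\le P^3\delta_\lambda\qquad(\lambda\in S).
\end{equation}

If this property fails, there are $x\in K$ and $\lambda_1,\dots,\lambda_4\in S$ such that, with $a_k=x_{\lambda_k}$ and $w_k=P^2\delta_{\lambda_k}$,
\[
 |t_k(x)-t_k(a_k)|\le w_k,\qquad|x-a_k|>Pw_k\qquad(k=1,\dots,4).
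\]
Fix the four indices, and relabel so that $w=w_4$ is the largest $w_k$. Since $Pw$ is less than the diameter of $K$, we have $w\le1$. A point $x'\in w\Z^3$ nearest to $x$ satisfies $|t_k(x')-t_k(a_k)|\le2w$ for every $k$, and $|x'-a_4|\ge(P-1)w$. For given $x'$, \eqref{eq:collision} bounds the probability of these inequalities by
\[
 CP^{-1}\prod_{k=1}^3(1+|x'-a_k|/w)^{-1}.
\]
Apply Lemma~\ref{lem:tri} with $\epsilon=P^{-2/3}$, sum over the indices, and use \eqref{eq:regular}. The probability that a fixed $S$ is not in $\cG(\mathbf y)$ is $O(s^4P^{-1/3})$, which is at most $\gamma$ when $C_2$ is large.

Now let $f\ne0$ be carried by $S\cup\widetilde S$, with both sets in $\cG(\mathbf y)$. Normalize its largest coefficient $c_a$ to have modulus one, and assume by symmetry that $a\in S$. Choose $k$ from \eqref{eq:nofalse} for the set $\widetilde S$ and the point $x_a$. Then \eqref{eq:H2} holds at $y_k$ for $\lambda\in\widetilde S$. Regularity of $S$ gives \eqref{eq:H2} for $\lambda\in S$, as well as \eqref{eq:H1}. If $A$ is large, then $j_a\ge j_*\ge A'J$, and Proposition~\ref{prop:local} yields
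\[
 \|f\|\le\sqrt{2s}\le\sqrt{2s}\,P^{A'}\|U_kf\|.
\]
The reduction in Section~\ref{sec:pulse} completes the proof.
\end{proof}

To prove the proposition we need two lemmas on finite differences. Write $\Delta_hF=F-F(\cdot-h)$, let $\Delta_{i,h}$ be this operator in the $i$th variable, and put
\[
 \D_h=\Delta_{1,h}^N\Delta_{2,h}^N\Delta_{3,h}^N.
\]
The corresponding operator with step one on arrays indexed by $\Z^3$ is denoted by $\D$. The first lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:oned}
There are $c_0,C>0$ with the following property. Let $0\le l\le J$ and $p<p'$ be integers, and let $F\in V_l$. If $|\Delta_{2^{-J}}^NF|\le\epsilon$ on $[p,p']$ outside a set of measure at most $c_02^{-l}$, then $|\Delta_1^NF|\le C^{J+1}\epsilon$ on $[p+M+N,p']$.
\end{lemma}

The second lemma shows that a few wavelets cannot smooth out the largest one.

\begin{lemma}\label{lem:rough}
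There are constants $A_0,C_1$ with the following property. Let $P=2^J\ge(2s)^{C_1}$. Let $f=\sum c_\lambda\phi_\lambda$ have at most $2s$ terms, with $|c_\lambda|\le|c_a|=1$ and $j_\lambda<j_a+J$. Put
\[
 g(z)=\delta_a^{3/2}f(x_a+\delta_az),\qquad\varrho=(2s+1)N+3(M+N).
\]
Then $|\D_{1/P}\,g|>P^{-A_0}$ on a subset of $[-\varrho,\varrho]^3$ of measure greater than $P^{-1/4}$.
\end{lemma}

\begin{proof}
Suppose not. For $0\le i\le3$, define $G_i$ in the same way as $G_0=\D_{1/P}\,g$, but with step one in the first $i$ variables. Put $\alpha_i=2^{-i-2}$. We claim that
\begin{equation}\label{eq:induction}
 |G_i|\le C^{i(J+1)}P^{-A_0}\qquad\text{on }[-\varrho+i(M+N),\varrho]^3\setminus E_i,
\end{equation}
where $|E_i|\le P^{-\alpha_i}$. For $i=0$ this is our supposition.

Assume \eqref{eq:induction} for $i-1$, write $\alpha=\alpha_{i-1}$, and let $l=\lfloor\alpha J/3\rfloor$. We have
\[
 G_{i-1}=\Delta_{i,1/P}^NF,\qquad G_i=\Delta_{i,1}^NF,
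\]
where $F$ is a combination of $(N+1)^2$ translates of $g$ by vectors perpendicular to the $i$th axis. Among the lines parallel to that axis, discard those that meet the support of one of the translated terms with $j_\lambda-j_a\ge l$. Their cross-section has area $O(s4^{-l})$. Discard also the lines that meet $E_{i-1}$ in length greater than $c_02^{-l}$. Their cross-section has area $O(2^lP^{-\alpha})$.

On each remaining line, $F$ belongs to $V_l$, so Lemma~\ref{lem:oned} applies. Inside the cube, the discarded lines occupy volume $O(s^2P^{-2\alpha/3})$. This is at most $P^{-\alpha/2}$ if $C_1$ is large, which proves \eqref{eq:induction}.

Let $\varepsilon$ be the type of $a$, and put $d_n=\langle g,\Phi^\varepsilon(\cdot-n)\rangle$. This array has at most $2s$ nonzero entries, and $|d_0|=1$. Choose $A_0$ so that the right-hand side of \eqref{eq:induction} is at most $P^{-1}$. Since $\|G_3\|\lesssim\sqrt s$, for $n\in[-(2s+1)N,0]^3$ we obtain
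\[
 |(\D d)_n|=|\langle G_3,\Phi^\varepsilon(\cdot-n)\rangle|\lesssim P^{-1}+\sqrt s\,|E_3|^{1/2}\lesssim\sqrt s\,P^{-1/64}.
\]
For each coordinate, the range $[-(2s+1)N,-1]$ contains $N$ consecutive integers that do not occur as that coordinate of any nonzero entry of $d$. Starting from these zero layers, we recover $d_0$ from $\D d$ by $N$ summations in each variable. Each sum has $O(s)$ terms. Hence
\[
 1=|d_0|\lesssim s^{3N+1/2}P^{-1/64},
\]
which is false if $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The exponents $A_1,A_2,A_3,A'$ below do not depend on $C_1$. We choose $C_1$ last, so that $P$ exceeds any required constant multiple of a fixed power of $s$. Let $A_0$ and $\varrho$ be as in Lemma~\ref{lem:rough}, and put
\[
 A_1=A_0+2,\qquad\epsilon=P^{-A_1},\qquad h=\delta_a/P,\qquad r=t_y(x_a),\qquad\omega=(x_a-y)/r.
\]

\emph{Step 1: a deconvolution kernel.} Let $b(\tau)=\exp(-\pi\Theta^2\tau^2)$ with $\Theta=P^{3A_1+27}$, and define $W$ by
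\[
 \widehat W(\xi)=\widehat b(\xi)\,(2\pi i\xi)^{3N-1}\prod_{k=1}^3\frac{\omega_k^N}{\widehat q(\xi\omega_k)}.
\]
By (W2), $|Q|$ is bounded above and below on a strip about the real axis. The factors of $\widehat q(\xi)$ with $2^l>|\xi|$ are $1+O(2^{-l}|\xi|)$, and there are $O(\log(2+|\xi|))$ other factors. Thus $1/\widehat q$ is holomorphic and polynomially bounded on the strip. Since $|\omega_k|\le1$, shifting the contour gives
\begin{equation}\label{eq:kernel}
 |W(\tau)|\le P^{A_2}\exp(-c|\tau|)
\end{equation}
for some $A_2$. For every finite sum $G=\sum_nd_n\Psi(\cdot-n)$, taking Fourier transforms and using \eqref{eq:factor} gives
\begin{equation}\label{eq: deconv}
 W*(\cR_\omega G)'=\sum_n(\D d)_n\,b(\cdot-\omega\cdot n).
\end{equation}

\emph{Step 2: the relevant wavelets.} Write
\[
 Z_\lambda(\tau)=4\pi r\,h^{1/2}U_y\phi_\lambda(r+h\tau),\qquad Z=\sum_{\lambda\in S}c_\lambda Z_\lambda.
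\]
By \eqref{eq:pulse}, $\|Z_\lambda\|_{L^2}\lesssim1$ and $\|Z_\lambda\|_\infty\lesssim(h/\delta_\lambda)^{1/2}$. Moreover, $Z_\lambda$ is supported in the interval $I_\lambda$ of length $4M\delta_\lambda/h$ centred at $(t_y(x_\lambda)-r)/h$.

Put $A_3=2(A_1+A_2+1)$ and
\[
 \Lambda=\{\lambda\in S:\ h<\delta_\lambda\le P^{A_3}\delta_a,\ \ I_\lambda\cap[-3\varrho P,3\varrho P]\ne\emptyset\}.
\]
Then $a\in\Lambda$. Every $\lambda\in\Lambda$ satisfies the premise of \eqref{eq:H2}, so
\begin{equation}\label{eq:near}
 |x_\lambda-x_a|\le P^3\delta_\lambda\qquad(\lambda\in\Lambda).
\end{equation}
Let $f_\Lambda=\sum_{\lambda\in\Lambda}c_\lambda\phi_\lambda$. By (W1), we may write
\[
 G(z):=h^{3/2}f_\Lambda(x_a+hz)=\sum_nd_n\Psi(z-n).
\]
This function has $C^2$-norm $O(s)$ and is supported in the ball of radius $P^{A_3+5}$. Since $h\le P^{-A'}$, Lemma~\ref{lem:far} and \eqref{eq:kernel} show, for $A'$ large, that
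\begin{equation}\label{eq:mainpart}
 \Bigl\|W*\Bigl(\sum_{\lambda\in\Lambda}c_\lambda Z_\lambda-(\cR_\omega G)'\Bigr)\Bigr\|_\infty\le\epsilon.
\end{equation}

Call $n_0\in\Z^3$ \emph{clear} if $|n_0|\le2\varrho P$ and $\omega\cdot n_0$ has distance at least $\sqrt P$ from every $I_\lambda$ with $\lambda\in S$ and $\delta_\lambda\le h$. Fix a clear $n_0$. The terms with $\delta_\lambda>P^{A_3}\delta_a$ contribute $O(sP^{A_2-A_3/2})$ to $W*Z(\omega\cdot n_0)$. Every other pulse outside $\Lambda$ is supported at distance at least $\sqrt P$ from $\omega\cdot n_0$, and together these contribute $O(sP^{A_2}\exp(-c\sqrt P))$. Both quantities are $O(\epsilon)$.

Take $A'\ge A_1+A_2$, and suppose for a contradiction that $\|U_yf\|<P^{-A'}$. Then $|W*Z|\lesssim\epsilon$ everywhere. Combining these estimates with \eqref{eq: deconv} and \eqref{eq:mainpart}, we find
\begin{equation}\label{eq:peaks}
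 \Bigl|\sum_n(\D d)_n\,b(\omega\cdot(n_0-n))\Bigr|\lesssim\epsilon.
\end{equation}

\emph{Step 3: separating the lattice points.} Split $d=d'+d''$, where $d'$ comes from the terms with $\delta_\lambda\le P^{A_1+1}\delta_a$. By \eqref{eq:near}, $\D d'$ is supported in $|n|\le P^{A_1+7}$. Its entries are $O(s)$. For $n\ne n_0$ in this range, \eqref{eq:H1} gives $\Theta|\omega\cdot(n-n_0)|\ge P$. The total contribution of these entries to \eqref{eq:peaks} is therefore $O(\epsilon)$.

The points in the support of $d''$ need not be separated by $b$, but their total weight is small. To see this, consider one wavelet and put $\ell=\delta_\lambda/h$. Its coefficient array is a tensor product of three sequences of the form
\[
 k\mapsto\ell^{-1/2}\int\phi^{\varepsilon_i}\Bigl(\frac{z+k}{\ell}-z_0\Bigr)\psi(z)\dd z.
\]
Each has $O(\ell)$ nonzero entries. Since $\phi^{\varepsilon_i}\in C^2$ and $N\ge2$, its $N$th differences are $O(\ell^{-5/2})$. The image of this array under $\D$ thus has $\ell^1$-norm $O(\ell^{-9/2})$. The terms of $d''$ have $\ell>P^{A_1+2}$, so $\|\D d''\|_{\ell^1}\le\epsilon$. As $b(0)=1$ and $0\le b\le1$, \eqref{eq:peaks} now implies
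\begin{equation}\label{eq:clear}
 |(\D d)_{n_0}|\lesssim\epsilon\qquad\text{for every clear }n_0.
\end{equation}

\emph{Step 4: conclusion.} The function associated with $f_\Lambda$ in Lemma~\ref{lem:rough} is $g=P^{3/2}G(P\,\cdot)$, and
\[
 \D_{1/P}\,g(z)=P^{3/2}\sum_n(\D d)_n\Psi(Pz-n).
\]
For $z\in[-\varrho,\varrho]^3$ outside at most $2s$ slabs of width $O(P^{-1/2})$, all the indices contributing to this sum are clear. These slabs occupy volume $O(s^3P^{-1/2})\le P^{-1/4}$ in the cube. Elsewhere, \eqref{eq:clear} gives
\[
 |\D_{1/P}\,g|\le CP^{3/2-A_1}\le P^{-A_0}.
\]
This contradicts Lemma~\ref{lem:rough}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\delta=2^{-j_0}$, $\Phi=\psi\otimes\phi\otimes\phi$ and $f_n=\delta^{-3/2}\Phi(\cdot/\delta-n)$. These are orthonormal elements of the dictionary when $\delta|n|<1$, as will be the case below. Write $\omega_k=-y_k/|y_k|$.

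By translation invariance, $F_kf_n$ is the point trace at $y_k$ of the function obtained by replacing $\Phi$ with $\Phi*\mu_k$, where $\mu_k$ is a probability measure on the closed unit ball. These convolutions have uniformly bounded supports and $C^2$-norms. In particular, $(\cR_\omega(\Phi*\mu_k))'(\tau)$ is uniformly Lipschitz in $(\omega,\tau)$.

For $|n|\le R$ and $1\le R\le\delta^{-1/2}$, the direction from $y_k$ to $\delta n$ is $\omega_k+O(\delta R)$, and
\[
 t_k(\delta n)=|y_k|+\delta\,\omega_k\cdot n+O(\delta^2R^2).
\]
Applying Lemma~\ref{lem:far} at $\delta n$ and at $\delta n'$ therefore gives
\begin{equation}\label{eq:pair}
 \|F_k(f_n-f_{n'})\|\lesssim|\omega_k\cdot(n-n')|+\delta R^2\qquad(|n|,|n'|\le R).
\end{equation}

For any two directions $\omega_k,\omega_{k'}$ and any integer $H\ge1$, there is $v\in\Z^3\setminus\{0\}$ such that
\begin{equation}\label{eq:dirichlet}
 |v|_\infty\le H,\qquad|\omega_k\cdot v|+|\omega_{k'}\cdot v|\lesssim H^{-1/2}.
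\end{equation}
Indeed, choose a vector perpendicular to both, normalized so that a coordinate of largest modulus equals one. Then apply Dirichlet's simultaneous approximation theorem to its other two coordinates.

\emph{Part (a).} Take $H=\lfloor\delta^{-1/3}\rfloor$, $I=\lfloor\delta^{-1/12}\rfloor$, $B=\{n\in\Z^3:|n|_\infty\le IH\}$ and $\beta=C\delta^{1/12}$, with $C$ large. Fix the detectors and choose $v$ as in \eqref{eq:dirichlet}. By \eqref{eq:pair},
\[
 \max_k\|F_k(f_n-f_{n+iv})\|\le\beta\qquad(n\in B,\ 1\le i\le I).
\]
Let $B'$ consist of the $n\in B$ for which the decoder recovers $f_n$ with error at most $1/2$ for all noise of size $\beta$. It cannot contain both $n$ and $n+iv$, since $\|f_n-f_{n+iv}\|=\sqrt2$. The sets $B'+iv$, $0\le i\le I$, are therefore disjoint. They lie in a box with at most $8|B|$ points, so $|B'|\le8|B|/(I+1)$.

Averaging over the detectors, we find a fixed $n$ that belongs to $B'$ with probability less than $2/3$. Hence $L\beta>1/2$.

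\emph{Part (b).} Let $\ell=\lfloor s/N\rfloor$, and define
\[
 \sum_np_nz^n=(1+z+\dots+z^{\ell-1})^N,\qquad g=\sum_np_n\Phi(\cdot-(n,0,0)).
\]
There are at most $s$ coefficients, and their sum is $\ell^N$. Hence $\|g\|\gtrsim s^{N-1/2}$. By \eqref{eq:factor},
\[
 \widehat g(\xi)=\frac{(1-e(\ell\xi_1))^N\,\widehat q(\xi_1)}{(2\pi i\xi_1)^N}\,\widehat\phi(\xi_2)\widehat\phi(\xi_3).
\]
Since $\psi^{(N)}=\Delta_1^Nq$ and $q$ has compact support, $q$ agrees near its support with a finite combination of translates of $\psi^{(N)}$. As $\psi\in C^2$, it follows that $|\widehat q(\xi)|\lesssim(1+|\xi|)^{N-2}$. Also $|\widehat\phi(\xi)|\lesssim\min\{1,|\xi|^N\}$. For every unit vector $\theta$ with $\theta_1\ne0$, we deduce that
\[
 |\xi\,\widehat g(\xi\theta)|\lesssim|\theta_1|^{-N}(1+|\xi|)^{-1},\qquad\|(\cR_\theta(g*\mu_k))'\|_{L^2}\lesssim|\theta_1|^{-N}.
\]

By \eqref{eq:slab}, with probability at least $9/10$ the first coordinates of all the $\omega_k$ have modulus at least $c/m$. On this event, Lemma~\ref{lem:far} shows for large $j_0$ that the unit vector $f=\|g\|^{-1}\sum_np_nf_{(n,0,0)}$ satisfies
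\[
 \max_k\|F_kf\|\le\beta:=Cm^Ns^{1/2-N}.
\]
With positive probability, this event occurs and the decoder succeeds for both $f$ and $0$. Zero data are admissible for both signals, so $1\le2L\beta$.

\emph{Part (c).} Divide the detectors into $r=\lceil m/2\rceil$ groups of size at most two. Choose $v_1,\dots,v_r$ for these groups as in \eqref{eq:dirichlet}, with $H=\lfloor\delta^{-2/5}\rfloor$. For $I\subset\{1,\dots,r\}$, put $v_I=\sum_{i\in I}v_i$, and define
\[
 u=\sum_{|I|\text{ even}}f_{v_I},\qquad v=\sum_{|I|\text{ odd}}f_{v_I}.
\]
Each sum has $2^{r-1}\le s$ terms. The coefficients of $u-v$ are those of the nonzero integer Laurent polynomial $\prod_i(1-z^{v_i})$, so $\|u-v\|\ge1$.

For a detector in group $i$, pair each $I$ not containing $i$ with $I\cup\{i\}$. By \eqref{eq:pair},
\[
 \|F_k(u-v)\|\lesssim2^r\bigl(H^{-1/2}+\delta r^2H^2\bigr)\lesssim r^22^r\delta^{1/5}.
\]
This completes the proof. \qed

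\begin{thebibliography}{99}

\bibitem{aq}
M.~L. Agranovsky and E.~T. Quinto.
Injectivity sets for the Radon transform over circles and complete systems of radial functions.
\emph{J. Funct. Anal.}, 139:383--414, 1996.

\bibitem{afst}
G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso.
Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI.
arXiv:2501.01929, 2025.

\bibitem{apss}
G.~S. Alberti, D.~Poletti, S.~Sanna, and M.~Santacesaria.
Analytic inverse problems with finitely many random measurements.
arXiv:2608.14324, 2026.

\bibitem{ass}
G.~S. Alberti, S.~Sanna, and M.~Santacesaria.
Inverse problems with a single random experiment.
arXiv:2612.13517, 2026.

\bibitem{arridge}
S.~Arridge, P.~Beard, M.~Betcke, B.~Cox, N.~Huynh, F.~Lucka, O.~Ogunlade, and E.~Zhang.
Accelerated high-resolution photoacoustic tomography via compressed sensing.
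\emph{Phys. Med. Biol.}, 61:8908, 2016.

\bibitem{bhs}
R.~Balan, N.~Haghani, and M.~Singh.
Permutation invariant representations with applications to graph deep learning.
arXiv:2203.07546, 2022.

\bibitem{daubechies}
I.~Daubechies.
\emph{Ten Lectures on Wavelets}.
SIAM, 1992.

\bibitem{dym}
N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy, and R.~Balan.
Quantitative bounds for sorting-based permutation-invariant embeddings.
arXiv:2510.22186, 2025.

\bibitem{evans}
L.~C. Evans.
\emph{Partial Differential Equations}.
American Mathematical Society, 2nd edition, 2010.

\bibitem{felisi}
A.~Felisi.
Recovery guarantees for compressed sensing photoacoustic tomography.
arXiv:2502.08846, 2025.

\bibitem{haltmeier}
M.~Haltmeier, T.~Berer, S.~Moon, and P.~Burgholzer.
Compressed sensing and sparsity in photoacoustic tomography.
\emph{J. Opt.}, 18, 2016.

\bibitem{hormander}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}.
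Springer, 2nd edition, 1990.

\bibitem{lm}
P.~G. Lemari\'e and G.~Malgouyres.
Support des fonctions de base dans une analyse multi-r\'esolution.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 313:377--380, 1991.

\bibitem{mps}
J.~Matou\v sek, A.~P\v r\'{\i}v\v etiv\'y, and P.~\v Skovro\v n.
How many points can be reconstructed from $k$ projections?
\emph{SIAM J. Discrete Math.}, 22:1605--1623, 2008.

\bibitem{meyer}
Y.~Meyer.
Ondelettes sur l'intervalle.
\emph{Rev. Mat. Iberoamericana}, 7:115--133, 1991.

\end{thebibliography}

\appendix

\section{A local estimate for scaling functions}\label{app}

A \emph{cell of level $l$} is an interval $2^{-l}[k,k+1]$ with $k\in\Z$. On this cell, a function $F=\sum_nd_n\psi(2^l\cdot-n)$ depends only on $d_{k-M+1},\dots,d_k$. We call these numbers its \emph{local coefficients}. We need the following quantitative form of the local linear independence in \cite{meyer,lm}, and include the short proof.

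\begin{lemma}\label{lem:lli}
Let $F\in V_l$, let $I$ be a cell of level $l$, and let $I'\subset I$ be a cell of level $l+i$. The local coefficients of $F$ on $I$ are bounded by $C^{i+1}\sup_{I'}|F|$.
\end{lemma}

\begin{proof}
We may take $l=0$ and $I=[0,1]$. We first show that the linear map from the local coefficients on $I$ to the level-one local coefficients on either half of $I$ is invertible.

Let $F=\sum_{-M<n\le0}d_n\psi(\cdot-n)$ be in its kernel. The level-one coefficients of $F$ vanish on the $M$ indices in $[-M+1,0]$, or on those in $[-M+2,1]$. Write $F=F_-+F_+$ by separating the terms to the left and to the right of this gap. By (W1), each $\phi(\cdot-k)$ involves $M+1$ consecutive level-one indices, so it cannot involve indices on both sides. It is orthogonal to $F$, and hence to both $F_-$ and $F_+$. Thus $F_\pm$ are finite combinations of the functions $\psi(\cdot-n)$.

Their supports lie in $(-\infty,1/2]$ and $[1/2,\infty)$, respectively. Since $0$ and $M$ belong to the support of $\psi$, only indices $n\le-M$ occur in $F_-$, and only indices $n\ge1$ occur in $F_+$. Therefore $d=0$.

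Now fix $i_0$ with $2^{i_0}\ge2M$. The interval $I'$ contains a cell of level $i+i_0$ whose $M$ scaling functions are all supported in $I'$. By orthonormality, the local coefficients on that cell are $O(\sup_{I'}|F|)$. Applying the inverse maps $i+i_0$ times proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
Write $F=\sum_nd_n\psi(2^l\cdot-n)$, and consider a cell $I=2^{-l}[k,k+1]\subset[p,p']$. It contains a cell $I'$ of level $J$ in which the exceptional set has relative measure at most $c_0$. The function $H=\Delta_{2^{-J}}^NF$ belongs to $V_J$. Equivalence of norms on the finite-dimensional space $V_J|_{I'}$ gives
\[
 \sup_{I'}|H|\le\frac C{|I'|}\int_{I'}|H|\le C\epsilon+Cc_0\sup_{I'}|H|.
\]
For $c_0$ small, we obtain $\sup_{I'}|H|\lesssim\epsilon$.

By Lemma~\ref{lem:lli}, the local coefficients of $H$ on $I'$ are $O(\epsilon)$. They are $N$th differences of the level-$J$ coefficients of $F$. The local coefficients of $F$ on $I'$ are therefore within $O(\epsilon)$ of a polynomial sequence of degree less than $N$. By (W3), there is a polynomial $F_0$ of degree less than $N$ with $|F-F_0|\lesssim\epsilon$ on $I'$.

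Again by (W3), $F-F_0\in V_l$. Lemma~\ref{lem:lli} shows that $d_{k-M+1},\dots,d_k$ are within $C^{J+1}\epsilon$ of a polynomial sequence of degree less than $N$. Since $M\ge N+1$, the $N$th backward difference of $d$ at $k$ is at most $C^{J+1}\epsilon$, with a larger $C$.

This holds for every cell in $[p,p']$. Hence $|\Delta_{2^{-l}}^NF|\le C^{J+1}\epsilon$ on $[p+M,p']$. Finally, $\Delta_1^NF$ is a sum of $2^{lN}$ translates of $\Delta_{2^{-l}}^NF$, by amounts in $[0,N]$. Since $l\le J$, the result follows.
\end{proof}

\end{document}
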